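# Sharp Thresholds for Convex Recovery with Random Matrices Having Regular Tails between Gaussian and Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the entries of an $m\times N$ matrix be independent copies of a random variable with a bounded even density and a regular tail between Gaussian and exponential, for instance a Laplace variable. For every convex cone, we determine the number of rows at which the kernel ceases to meet the cone nontrivially. The relative error tends to zero as this number grows, uniformly in $N$ and in the cone. In general the threshold is not the statistical dimension. It is given by a formula involving a family of distribution-dependent norms, one of which was introduced by Foucart and Lai. The proof rests on a dimension-free, non-Gaussian counterpart of the convex Gaussian min–max theorem.

## 1 Introduction

A structured vector $x^\natural\in\mathbb R^N$ is commonly reconstructed from measurements $y=Ax^\natural\in\mathbb R^m$ by solving

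$$\underset{z\in\mathbb R^N}{\text{minimize}}\ \mathcal R(z)\quad\text{subject to } Az=y,$$

where $\mathcal R$ is a convex function such as the $\ell_1$-norm. The vector $x^\natural$ is the only solution exactly when

$$\ker A\cap\mathcal C=\{0\},\tag{1}$$

where $\mathcal C$ is the convex cone of directions in which $\mathcal R$ does not increase near $x^\natural$. The basic question is how many random rows are needed for (1).

For Gaussian matrices the answer is known. Following the work of Gordon [11], Donoho and Tanner [4], and Chandrasekaran et al. [3], Amelunxen et al. [1] showed that the transition occurs at the statistical dimension
$$\delta(\mathcal C)=\mathbf E\big(\sup\{\langle g,x\rangle:x\in\mathcal C,\ \|x\|\le1\}\big)^2 .$$
Here $g$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean norm.

For other distributions, two kinds of results are available. Universality theorems [2, 16] locate the transition up to $o(N)$, which is uninformative in the compressive regime $m\ll N$. Empirical process methods [22, 19, 10] apply in that regime, but they give sufficient conditions with unspecified constants. For sparse vectors, Foucart and Lai [8] proved that pre-Gaussian matrices achieve the Gaussian order $s\ln(eN/s)$, first with $\ell_q$-minimization and, in the published version, with $\ell_1$-minimization. Heavier tails can change even the order of magnitude [13, 9].

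The idea of Foucart and Lai was to compare $\|Ax\|_1$ with the norm $m\,\mathbf E|\langle X,x\rangle|$, where $X$ is a row of $A$, rather than with the Euclidean norm. We show that a weighted form of their norm gives the exact threshold for every convex cone.

Throughout, the rows $X_1,\dots,X_m$ of $A$ are independent copies of a symmetric random vector $X$ with $\mathbf E\langle X,x\rangle^2=\|x\|^2$. We consider three hypotheses, with a constant $b\ge1$.

- **(H1)** For every convex 1-Lipschitz $F$, one has $\mathbf E|F(X)-\mathbf EF(X)|^k\le k!\,b^k$ for all $k\geq1$.
- **(H2)** For every unit vector $x$, the variable $|\langle X,x\rangle|$ has a density bounded by $b$.
- **(H3)** For every convex Lipschitz $F$ and all $k\ge1$, one has $\mathbf EF(X_1+\dots+X_k)\le\mathbf EF(b\sqrt k\,X)$.

Call a random variable $\xi$ of variance one *admissible* if it has a bounded even density and if $T(t)=-\ln\mathbf P(|\xi|>t)$ is finite, with $T(t)/t$ nondecreasing and $T(t)/t^2$ nonincreasing for large $t$. Gaussian and Laplace variables are admissible, as are symmetric Weibull variables of exponent in $[1,2]$. By Lemma 2.3, independent copies of an admissible variable satisfy (H1)–(H3) with $b$ independent of $N$.

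Let $w^*$ be the nonincreasing rearrangement of $(|w_i|)$. For $w\in\mathbb R^m$, put
$$[x]_w:=\mathbf E\,\langle w^*,(Ax)^*\rangle ,$$
and, if $w\neq0$,
$$\rho(w):=\mathbf E\sup\{\langle A^\top w,x\rangle: x\in\mathcal C,\ [x]_w\le1\}.$$
The weight $\mathbf 1_m=(1,\dots,1)$ gives the norm of Foucart and Lai. We define the *modified statistical dimension* by
$$d(\mathcal C):=\min\{m:\ \rho(w)\le1\text{ for some nonzero }w\in\mathbb R^m\}.$$
Like $\delta(\mathcal C)$, it involves only expected suprema of linear functionals.

**Theorem 1.1** *Assume (H1)–(H3). Let $\mathcal C\ne\{0\}$ be a convex cone in $\mathbb R^N$, let $d=d(\mathcal C)$, and let $0<\epsilon<1$. Then*
$$\mathbf P(\ker A\cap\mathcal C=\{0\})\ \begin{cases}\ \ge 1-C\epsilon^{-2}d^{-1/21}&\text{if } m\ge(1+\epsilon)d,\\ \ \le C\epsilon^{-2}d^{-1/21}&\text{if } m\le(1-\epsilon)d,\end{cases}$$
*where $C$ depends only on $b$.*

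There is no restriction on $N$. Hypothesis (H3) cannot be omitted, since for uniformly distributed entries some cones have no sharp transition at all (Remark 5.1). The next result evaluates $d(\mathcal C)$ in situations where the Gaussian prediction is wrong.

**Theorem 1.2** *(a) Suppose that the entries are independent Laplace variables, and put*
$$\omega(\mathcal C):=\mathbf E\sup\{\langle X,x\rangle:x\in\mathcal C,\ \mathbf E|\langle X,x\rangle|\le1\}.$$
*There are an absolute constant $c>0$ and, for $0<\epsilon<1$, a constant $C_\epsilon$ such that every convex cone $\mathcal C\neq\{0\}$ satisfies*
$$\max\{\omega(\mathcal C),\,c\,\delta(\mathcal C)\}\le d(\mathcal C)\le(1+\epsilon)\,\omega(\mathcal C)+C_\epsilon\,\delta(\mathcal C).$$

*(b) Suppose that the entries are independent copies of an admissible $\xi$. Let $\Lambda^*$ be the Legendre transform of $\Lambda(\lambda)=\ln\mathbf Ee^{\lambda\xi}$. Fix an integer $s\geq1$ and $a>0$, and let $\mathcal C=\{x:\sum_{j>s}|x_j|\le a\sum_{j\le s}x_j\}$. Then, as $N\to\infty$,*
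$$d(\mathcal C)\sim\frac{\ln N}{\mathbf E\,\Lambda^*\big((\xi_1+\dots+\xi_s)/(as)\big)}.$$

Thus Laplace matrices need of the order of $\delta+\omega$ rows for every cone. When $\omega\gg\delta$, the threshold is asymptotically $\omega$, the width of the cone in the norm of Foucart and Lai.

With $a=1$, part (b) gives the threshold for recovering a given $s$-sparse vector by $\ell_1$-minimization. It is $2s\ln N$ for Gaussian entries. For Laplace entries the constant is strictly larger for each $s$, because $\Lambda^*(t)<t^2/2$ for $t\ne0$. These results concern one vector at a time. Uniform recovery corresponds to a nonconvex cone and is not treated here.

The main tool needs only (H1), so it also covers random signs.

**Theorem 1.3** *Assume (H1). Let $K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^N$, and let $\varphi$ be concave and continuous on $K$. Let $\psi$ be even and convex, with $\psi(0)=0$ and $\psi(t)\le1+t^2$. Write $\Psi(y)=\sum_i\psi(y_i)$, let $\Psi^*$ be its Legendre transform, and put*
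$$\mathcal P_\varphi=\mathbf E\max_{x\in K}\big(\varphi(x)-\Psi(Ax)\big),\qquad \mathcal D_\varphi(w)=\Psi^*(w)+\mathbf E\max_{x\in K}\big(\varphi(x)+\langle A^\top w,x\rangle-[x]_w\big).$$
*Then $|\mathcal P_\varphi-\min_{w\in\mathbb R^m}\mathcal D_\varphi(w)|\le Cm^{9/10}$, where $C$ depends only on $b$.*

For Gaussian rows this is a form of the convex Gaussian min–max theorem [11, 20, 21]. To our knowledge, the existing non-Gaussian analyses of such problems [6, 12, 23, 24] tie $N$ to $m$. With $\psi(t)=|t|$ and $\varphi=0$, the theorem evaluates the $\ell_1$ restricted minimum singular value, which Oymak and Tropp [16, Section 1.8] observed to be non-universal.

The argument runs as follows. Section 2 collects properties of the norms $[\cdot]_w$, and Section 3 gives a deviation inequality that is uniform in the weights. Section 4 proves Theorem 1.3 by treating one block of rows at a time. This combines Lindeberg's replacement scheme with the leave-one-out idea, which El Karoui [6] used under convex concentration. Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.2.

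## 2 Preliminaries

Positive constants $c,C$ depend only on $b$ unless stated otherwise. The letter $\pi$ denotes a signed permutation of coordinates. A convex function invariant under sign changes is nondecreasing in the modulus of each coordinate. We call this fact *monotonicity*. It applies to $\Psi^*$, to $w\mapsto[x]_w$, and to $w\mapsto\mathbf EF(A^\top w)$ for convex $F$.

**Lemma 2.1** *Assume (H1). If $V(X_1,\dots,X_m)$ is convex and $a_i$-Lipschitz in each $X_i$, then $\operatorname{Var}V\le C\|a\|^2$ and*
$$\mathbf P\big(|V-\mathbf EV|>C(\sqrt u\,\|a\|+u\|a\|_\infty)\big)\le2e^{-u},\qquad u>0 .$$

**Proof.** The function $\mathbf E(V\mid X_1,\dots,X_i)$ is convex and $a_i$-Lipschitz in $X_i$. Hence the $i$-th Doob difference has conditional $k$-th absolute moment at most $k!(ba_i)^k$. Apply Bernstein's inequality for martingales. ■

Put $n_w(s)=\#\{i:|w_i|>s\}$ and $p_x(t)=\mathbf P(|\langle X,x\rangle|>t)$, and define
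$$J_m(w,x)=\int_0^\infty\!\!\int_0^\infty\min\{n_w(s),\,mp_x(t)\}\,ds\,dt .$$

**Lemma 2.2** *Assume (H1), and let $\|x\|=1$ and $w\in\mathbb R^m$.*

*(a) One has $c\|w\|_1\le[x]_w\le\sqrt m\,\|w\|$ and $[x]_w\le Cm^{1/4}(\|w\|_1\|w\|)^{1/2}$. For concatenated weights, $[x]_{(u,v)}\ge[x]_u+[x]_v$.*

*(b) One has $|[x]_w-J_m(w,x)|\le Cm^{1/3}\|w\|$ and $\mathbf E\sup_{\|w\|\le1}|\langle w^*,(Ax)^*\rangle-[x]_w|\le Cm^{1/3}$.*

*(c) If the entries of $w^*$ are dealt cyclically into $n\le m$ vectors $\theta_1,\dots,\theta_n$, then*
$$\textstyle\sum_j[x]_{\theta_j}\ge[x]_w-Cn^{1/6}m^{1/3}\|w\|.$$

*(d) Assume also (H2). If $\|w\|_1\ge\gamma\sqrt m\,\|w\|$, and $\bar w$ is $w$ followed by $k\le m$ zeros, then*
$$[x]_{\bar w}\ge[x]_w+\big(c\gamma^3k/\sqrt m-Cm^{1/3}\big)\|w\|.$$

**Proof.** (a) We have $\langle w^*,y^*\rangle=\max_\pi\langle\pi w,y\rangle$, which gives the last claim. Averaging over permutations gives $[x]_w\ge\|w\|_1\mathbf E|\langle X,x\rangle|\ge c\|w\|_1$, since fourth moments are bounded. The upper bounds follow from Hölder's inequality with exponents $(2,2)$ and $(4/3,4)$, and from $\|w\|_{4/3}^2\le\|w\|_1\|w\|$.

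(b) From $n_w(s)\le\min\{m,\|w\|^2/s^2\}$ and $p_x(t)\le Ce^{-ct}$, we get
$$\int_0^\infty n_w^{2/3}\le4m^{1/6}\|w\|,\qquad\int_0^\infty p_x^{1/6}\le C.\tag{2}$$
Now $\langle w^*,(Ax)^*\rangle=\iint\min\{n_w(s),n_{Ax}(t)\}\,ds\,dt$. This integrand differs from that of $J_m$ by at most
$$\min\{n_w,|n_{Ax}-mp_x|\}\le n_w^{2/3}\,|n_{Ax}-mp_x|^{1/3}.$$
The last factor has mean at most $(mp_x)^{1/6}$. Therefore $\mathbf E\sup_{\|w\|\le1}|\langle w^*,(Ax)^*\rangle-J_m(w,x)|\le Cm^{1/3}$, and both claims follow.

(c) The vector $\theta_j$ has length $\ell_j\ge m/n-1$, and $n_{\theta_j}\ge n_w/n-1$. With $\alpha=n_w(s)/n$ and $\beta=mp_x(t)/n$, this gives
$$\min\{n_{\theta_j},\ell_jp_x\}\ge\min\{\alpha,\beta\}-\min\{1,\alpha,\beta\}\ge\min\{\alpha,\beta\}-\alpha^{2/3}\beta^{1/6}.$$
Integrate using (2), sum over $j$, and apply (b) together with $\sum_j\|\theta_j\|\le\sqrt n\,\|w\|$.

(d) Normalize $\|w\|=\sqrt m$. Then $\int_0^{2/\gamma}n_w\ge\gamma m/2$, so $\int n_w^2\ge\gamma^3m^2/8$. We have $|p_x'|\le b$, and $\int_0^1\min\{j,mu\}\,du=j-j^2/(2m)$ for $0\le j\le m$. The substitution $u=p_x(t)$ therefore yields
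$$J_{m+k}(\bar w,x)-J_m(w,x)\ge\frac1{2b}\Big(\frac1m-\frac1{m+k}\Big)\int n_w^2\ge\frac{\gamma^3k}{32b}.$$
We conclude by (b). ■

**Lemma 2.3** *If the coordinates of $X$ are independent copies of an admissible $\xi$, then (H1)–(H3) hold with $b$ depending only on the law of $\xi$.*

**Proof.** Here constants depend on the law of $\xi$. Choose $t_0$ with $T(t_0)\ge1$ such that both conditions on $T$ hold on $[t_0,\infty)$. Then $T(t+2t_0)\ge T(t)+1$ for all $t\ge0$. For products of symmetric laws whose tails decrease by a fixed factor over intervals of fixed length, [7, Corollary 3] gives
$$\mathbf P(|F(X)-\operatorname{Med}F(X)|>Ct)\le4e^{-\min(t,t^2)/8}$$
for convex 1-Lipschitz $F$. This implies (H1).

By a result of Rogozin and Ball [18, Theorem 1.2], for unit $x$ the density of $\langle X,x\rangle$ is at most $\sqrt2$ times the supremum of the density of $\xi$. This implies (H2).

For (H3), fix $t\ge t_0$ and put $q=T(t)$. For $s\ge t_0$ we have $T(s)\ge q\min\{s^2/t^2,s/t\}$. Hence $|\xi|$ is stochastically dominated by $t_0+t\sqrt{\Gamma/q}+t\Gamma/q$, with $\Gamma$ standard exponential. Also $t_0\le Ct/\sqrt q$. Monotonicity and the usual moment bounds for sub-Gaussian and subexponential sums give
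$$\|\xi_1+\dots+\xi_k\|_{L_q}\le C\sqrt{kq}\,\frac t{\sqrt q}+C(\sqrt{kq}+q)\frac tq\le C_1\sqrt k\,t .$$
Put $U=(\xi_1+\dots+\xi_k)/(eC_1\sqrt k)$ and $\kappa=e^{T(t_0)}$. Markov's inequality gives $\mathbf P(|U|>t)\le e^{-q}$ for $t\ge t_0$. So $\mathbf P(|U|>t)\le\kappa\,\mathbf P(|\xi|>t)$ for all $t\ge0$.

Let $\chi$ be an independent Bernoulli variable of mean $1/\kappa$. For convex $F$ on $\mathbb R$, Jensen's inequality and symmetry give $\mathbf EF(U)\le\mathbf EF(\kappa\chi U)\le\mathbf EF(\kappa\xi)$. Applying this to one coordinate at a time proves (H3). ■

## 3 Deviation Bounds Uniform in the Weights

In Sections 3 and 4 we assume only (H1), and $B$ is a matrix of $\ell\ge4$ independent rows distributed as $X$. The Lipschitz constant of $\theta\mapsto F(B^\top\theta)$ may grow with $N$, so we use convexity and symmetry in place of a Euclidean net.

**Lemma 3.1** *Let $F$ be convex and 1-Lipschitz, $\theta\in\mathbb R^\ell$, and $u>0$. With probability at least $1-e^{-u}$,*
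$$\max_\pi|F(B^\top\pi\theta)-\mathbf EF(B^\top\theta)|\le C(\|\theta\|_1\ln\ell+u\|\theta\|).$$

**Proof.** Assume $\theta=\theta^*$. Write $B^\top\pi\theta=\sum_i\theta_iX_i^\pi$, where $(X_i^\pi)$ is a signed reordering of the rows. Let $M_j^\pi$ be the conditional expectation of $F(B^\top\pi\theta)$ given $X_i^\pi$, $i<2^j$.

As $\pi$ varies, there are at most $(2\ell)^{2^{j+1}}$ distinct variables $M_{j+1}^\pi-M_j^\pi$. Put $u_j=u+2^{j+2}\ln(2\ell)$. By Lemma 2.1, applied conditionally, each of them is at most $C\theta_{2^j}u_j$ in modulus, except with probability $2e^{-u_j}$. The total exceptional probability is at most $e^{-u}$. Sum over $j$, using $\sum_j2^j\theta_{2^j}\le2\|\theta\|_1$ and $\theta_{2^j}\le2^{-j/2}\|\theta\|$. ■

Fix $\tau\in[1/\ell,1/4]$. For $\|\theta\|_\infty\le\ell$, we define a rounded vector $\theta'$. If $\|\theta\|_\infty<1/\ell$, set $\theta'=0$. Otherwise, round each entry of $(1-\tau)\theta$ toward zero to the set
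$$\{0\}\cup\Big\{\pm\frac{\tau}{8\ell^2}\Big(1+\frac\tau2\Big)^j:\ j\ge0\Big\}.$$
In the second case,
$$\theta'=(1-\tau)\theta+\tau z\quad\text{for some }z\in\operatorname{conv}\{\pi\theta'\}.\tag{3}$$
Indeed, $|z_i|\le|\theta_i'|/2$ on the support of $\theta'$, while the rest of $z$ has $\ell_1$-norm at most $1/(8\ell)\le\|\theta'\|_\infty/2$. Each of these two parts lies in $\frac12\operatorname{conv}\{\pi\theta'\}$.

In both cases,
$$|\theta_i'|\le|\theta_i|,\qquad\|\theta-\theta'\|\le\max\{2\tau\|\theta\|,\ell^{-1/2}\}.\tag{4}$$
Rounding commutes with signed permutations. The entries of rounded vectors take at most $C\tau^{-1}\ln\ell$ values, so these vectors form at most $\exp(C\tau^{-1}\ln^2\ell)$ orbits.

**Lemma 3.2** *Let $F$ be convex and $\eta$-Lipschitz, with $F\ge0=F(0)$. Put $r(\theta)=\mathbf EF(B^\top\theta)$. With probability at least $1-1/\ell$, every $\theta$ with $\|\theta\|_\infty\le\ell$ satisfies*
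$$F(B^\top\theta')\le r(\theta')+R(\theta),\qquad F(B^\top\theta)\ge r(\theta')-2R(\theta),$$
*where $R(\theta)=C\eta(\|\theta\|_1\ln\ell+\tau^{-1}\|\theta\|\ln^2\ell)$.*

**Proof.** Lemma 3.1 and a union bound over the orbits give $|F(B^\top\pi\theta')-r(\theta')|\le R(\theta)$ for all $\theta$ and $\pi$. This contains the first inequality. The second is trivial if $\theta'=0$. Otherwise, (3) and convexity give
$$(1-\tau)F(B^\top\theta)\ge F(B^\top\theta')-\tau\max_\pi F(B^\top\pi\theta')\ge(1-\tau)r(\theta')-(1+\tau)R(\theta).\qquad■$$

## 4 A Modified Min–Max Theorem

Let $\Theta=\{\theta\in\mathbb R^\ell:\|\theta\|\le9\sqrt\ell\}$. Since $\Psi^*(\theta)\ge\|\theta\|^2/4-\ell$, we have
$$\Psi^*(\theta)>2\sqrt\ell\,\|\theta\|\quad\text{for }\theta\notin\Theta.\tag{5}$$
For a matrix with $\ell$ rows, $\mathcal D_\varphi(\theta)\ge\mathcal D_\varphi(0)+\Psi^*(\theta)-\sqrt\ell\,\|\theta\|$. Hence the lower semicontinuous function $\mathcal D_\varphi$ attains its minimum in $\Theta$. We first treat strongly concave objectives.

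**Lemma 4.1** *Let $\beta$ be continuous on $K$, with $\beta+30\ell^{4/3}\|\cdot\|^2$ concave. If $\ell\ge C$, the quantities of Theorem 1.3 for the matrix $B$ satisfy*
$$|\mathcal P_\beta-\min\mathcal D_\beta|\le C\ell^{5/6}\ln\ell .$$

**Proof.** Let $x_0$ maximize $\beta$, and assume $\beta(x_0)=0$. Put $\eta=\ell^{-1/6}$, $Y=Bx_0$, and $K_\eta=\{x\in K:\|x-x_0\|\le\eta\}$.

We use the following *localization*. Suppose that $\Phi-\beta$ is concave and continuous, that $\Phi(x_0)=0$, and that $\max_{K_\eta}\Phi<30\ell$. Then $\max_K\Phi=\max_{K_\eta}\Phi$. Indeed, the maximizer $x_1$ on $K_\eta$ satisfies $\Phi(x_1)\ge30\ell^{4/3}\|x_1-x_0\|^2$. So $\|x_1-x_0\|<\eta$, and $x_1$ is a local, hence global, maximizer on $K$.

The function $F(z)=\max_{K_\eta}(\beta(x)+\langle z,x-x_0\rangle)$ satisfies the hypotheses of Lemma 3.2. With $r$ as in that lemma, let
$$e(\theta)=r(\theta)+\Psi^*(\theta)-[x_0]_\theta,\qquad q=\min e=e(\theta_0).$$
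By (5) and $e(0)=0$, we have $\theta_0\in\Theta$, $-9\ell\le q\le0$, and $r(\theta_0)\le9\ell$. We compare both quantities of the lemma with $q$.

*Step 1: the minimum of $\mathcal D_\beta$.* Let
$$\Phi_\theta(x)=\beta(x)+\langle B^\top\theta,x-x_0\rangle-[x]_\theta+[x_0]_\theta .$$
Then $\mathcal D_\beta(\theta)=\Psi^*(\theta)-[x_0]_\theta+\mathbf E\max_K\Phi_\theta$. For $\theta\in\Theta$, we have $|\max_{K_\eta}\Phi_\theta-F(B^\top\theta)|\le9\eta\ell$. Hence $\min\mathcal D_\beta\ge q-9\eta\ell$.

Conversely, $F(B^\top\theta_0)\le18\ell$ with probability at least $1/2$. On this event, $\max_K\Phi_{\theta_0}-\max_{K_\eta}\Phi_{\theta_0}$ vanishes by localization. This difference has variance at most $C\ell$, by Lemma 2.1 applied to each term. Its mean is therefore at most $C\sqrt\ell$. Thus $\mathcal D_\beta(\theta_0)\le q+9\eta\ell+C\sqrt\ell$.

*Step 2: the value $\mathcal P_\beta$.* Put $V=\max_K(\beta(x)-\Psi(Bx))$, $\kappa=\ell^{5/6}\ln\ell$, and
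$$\Delta=\sup_{\theta\in\Theta}|\langle\theta^*,Y^*\rangle-[x_0]_\theta|.$$
Lemma 2.2(b) gives $\mathbf E\Delta\le C\kappa$. Consider the event on which $\|Y\|\le2\sqrt\ell$ and Lemma 3.2 holds with $\tau=\eta$. Note that $R\le C\kappa$ on $\Theta$. The complement of this event has probability at most $C/\ell$. Since $-\ell-\|Y\|^2\le V\le0$, the complement contributes at most $C\sqrt\ell$ to $\mathbf E|V-q|$. It remains to prove $|V-q|\le\Delta+C\kappa$ on the event.

Recall that $-\Psi(y)=\inf_\theta(\langle\theta,y\rangle+\Psi^*(\theta))$. Choose $\theta=\pi\theta_0'$ with $\langle\theta,Y\rangle=-\langle\theta^*,Y^*\rangle$. Then $F(B^\top\theta)\le r(\theta_0)+C\kappa<30\ell$. Localization, (4) and monotonicity give
$$V\le F(B^\top\theta)+\langle\theta,Y\rangle+\Psi^*(\theta)\le q+\Delta+C\kappa .$$

In the other direction, restrict $x$ to $K_\eta$ and apply the minimax theorem:
$$V\ge\inf_\theta\big(F(B^\top\theta)+\langle\theta,Y\rangle+\Psi^*(\theta)\big).$$
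For $\theta\notin\Theta$, the bracket is at least $0\ge q$ by (5). For $\theta\in\Theta$, Lemma 3.2 and (4) bound it from below by
$$r(\theta')+\langle\theta',Y\rangle+\Psi^*(\theta')-C\kappa\ge e(\theta')-\Delta-C\kappa\ge q-\Delta-C\kappa.\qquad■$$

**Proof of Theorem 1.3.** Both quantities lie within $9m$ of $\max\varphi$, so we may assume that $m$ is large. Put $n=\lceil m^{1/3}\rceil$ and $L=\lceil m/n\rceil$. Split $A$ into blocks $B_1,\dots,B_n$ whose sizes are those arising in Lemma 2.2(c). Replace $\varphi$ by $\varphi-30L^{4/3}\|\cdot\|^2$, which changes both quantities by at most $Cm^{8/9}$.

For deterministic weights $\theta_j$ with $\Psi^*(\theta_j)<\infty$, define
$$V_k(\theta_{k+1},\dots,\theta_n)=\max_{x\in K}\Big(\varphi(x)-\sum_{j\le k}\Psi(B_jx)+\sum_{j>k}\big(\langle\theta_j,B_jx\rangle-[x]_{\theta_j}+\Psi^*(\theta_j)\big)\Big).$$
Thus $\mathbf EV_n=\mathcal P_\varphi$. Let $\beta$ be the sum of the terms in $V_k$ not involving $B_k$. Lemma 4.1, applied conditionally on the other blocks, gives
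$$|\mathbf EV_k-\mathbf E\min\mathcal D_\beta|\le CL^{5/6}\ln L,\tag{6}$$
where $\mathcal D_\beta(\theta)$ is the conditional expectation of $V_{k-1}(\theta,\theta_{k+1},\dots,\theta_n)$ given those blocks.

*Upper bound.* By (6), $\mathbf EV_k\le\mathbf EV_{k-1}+CL^{5/6}\ln L$ for every choice of weights. Let $w$ minimize $\mathcal D_\varphi$, so that $\|w\|\le9\sqrt m$, and deal $w^*$ into $\theta_1,\dots,\theta_n$. Lemma 2.2(c) gives $\mathbf EV_0\le\mathcal D_\varphi(w)+Cm^{8/9}$. Hence $\mathcal P_\varphi\le\min\mathcal D_\varphi+Cm^{8/9}\ln m$.

*Lower bound.* We choose deterministic $\theta_n,\dots,\theta_1$ in turn, each of norm at most $9\sqrt L$. Suppose that $\theta_{k+1},\dots,\theta_n$ have been chosen. With the rounding used in Lemma 4.1, monotonicity and (4) give $\mathcal D_\beta(\theta')\le\mathcal D_\beta(\theta)+CL^{5/6}$ on $\Theta$. Moreover, $\mathcal D_\beta$ is invariant under signed permutations. Up to this error, we may therefore minimize over a fixed subset $\mathcal N$ of $\Theta$, on which $\Psi^*$ is finite, with
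$$|\mathcal N|\le e^p,\qquad p=CL^{1/6}\ln^2L\ge\ln m .$$

Fix $\theta\in\mathcal N$, and let $\partial_1,\dots,\partial_m$ be the Doob differences of $V=V_{k-1}(\theta,\theta_{k+1},\dots,\theta_n)$ with respect to the rows. There are two kinds of rows.

- If row $i$ carries a weight $a$, then (H1) bounds the conditional variance of $\partial_i$ by $Ca^2$, and $\|\partial_i\|_{L_p}$ by $Cp\sqrt L$.
- If row $i$ enters through $\psi$, let $V^{(i)}$ and $z$ be the maximum and the maximizer with this row deleted. They do not depend on $X_i$, and $0\le V^{(i)}-V\le1+\langle X_i,z\rangle^2$. So the conditional variance of $\partial_i$ is at most $C$, and $\|\partial_i\|_{L_p}\le Cp^2$.

The sum $\sigma^2$ of the conditional variances is thus at most $Cm$. The martingale inequality of Pinelis [17, Theorem 4.1] gives
$$\|V-\mathbf EV\|_{L_p}\le C\big(\sqrt p\,\|\sigma\|_{L_p}+p\,\|\max_i|\partial_i|\|_{L_p}\big)\le C\big(\sqrt{pm}+p^2\sqrt L+p^3\big)\le CL^{5/6}\ln^4L .$$
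By Jensen's inequality and $|\mathcal N|\le e^p$, the same bound holds for $\mathbf E\max_{\mathcal N}|\mathcal D_\beta-\mathbf E\mathcal D_\beta|$. By (6), some deterministic $\theta_k\in\mathcal N$ then satisfies $\mathbf EV_k\ge\mathbf EV_{k-1}-CL^{5/6}\ln^4L$.

Finally, Lemma 2.2(a) gives $\mathbf EV_0\ge\mathcal D_\varphi(\theta_1,\dots,\theta_n)$. Summing over $k$, we obtain $\mathcal P_\varphi\ge\min\mathcal D_\varphi-Cm^{8/9}\ln^4m$. ■

## 5 The Phase Transition

We now assume (H1)–(H3). Replacing $\mathcal C$ by its closure does not change $\rho$. Let $K$ be the intersection of $\overline{\mathcal C}$ with the unit ball, and put
$$h(z)=\max_{x\in K}\langle z,x\rangle,\qquad W(w)=\mathbf Eh(A^\top w).$$
By homogeneity and Lemma 2.2(a),
$$c\|w\|_1\,\rho(w)\le W(w)\le\rho(w)\max_{x\in K}[x]_w.\tag{7}$$
In particular $\rho(\mathbf 1_m)\le C\sqrt{N/m}$, so $d=d(\mathcal C)$ is finite.

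**Lemma 5.1** *One has $W(\mathbf 1_d)\le Cd$. If $d\ge2$, every $w$ of length at most $d$ satisfies $W(w)\ge c\sqrt d\,\|w\|$.*

**Proof.** Let $w$ be a unit vector of length at most $d$, and put $k_i=\lfloor2dw_i^2\rfloor$. Then $\sum k_i\ge d$. Discard the rows with $k_i=0$. Replace each remaining $X_i$ by a sum of $k_i$ new independent rows divided by $b\sqrt{k_i}$. By monotonicity and (H3), this does not increase $W$. Each new row has a weight of modulus at least $1/(b\sqrt{2d})$. Hence, by homogeneity,
$$W(w)\ge\frac{\|w\|}{b\sqrt{2d}}\,W(\mathbf 1_d).$$
Applying this to $w\in\mathbb R^d$ with $\rho(w)\le1$, and using (7), gives the first claim. The second follows because $\rho(\mathbf 1_{d-1})>1$ forces $W(\mathbf 1_d)\ge W(\mathbf 1_{d-1})\ge cd$. ■

As in the study of smallest singular values [15], we separate two kinds of vectors. Call a nonzero $w$ of length at most $d$ *spread* if $\|w\|_1\ge\gamma\sqrt d\,\|w\|$. By Lemmas 2.2(a) and 5.1, we can fix $\gamma=\gamma(b)>0$ so that, for $d\ge2$,
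$$\max_{x\in K}[x]_w\le W(w)/2\quad\text{if }w\text{ is not spread}.\tag{8}$$
By (7), every $w\in\mathbb R^d$ with $\rho(w)\le1$ is then spread. Let $S(w)$ be the supremum whose mean is $\rho(w)$. Lemmas 2.1 and 2.2(a) give
$$\operatorname{Var}S(w)\le C\|w\|^2/\|w\|_1^2\le C/d\quad\text{if }w\text{ is spread}.\tag{9}$$

Theorem 1.3 yields only approximate statements. We make them exact by adding or deleting a small proportion of the rows. We use symmetrization and the contraction principle [14, Section 4.2], in the form $\mathbf E\sup_{t}\sum v_if_i(t_i)\le\mathbf E\sup_t\sum v_it_i$. Here the $v_i$ are independent random signs, the $f_i$ are 1-Lipschitz, and $t$ ranges over any bounded set.

**Proof of Theorem 1.1.** We may assume that $d$ is large and $\epsilon\ge d^{-1/42}$, since the bounds are otherwise trivial.

*Success.* Put $k=\lfloor\epsilon d/2\rfloor$. It suffices to treat $m=d+2k$. Let $A'$ consist of the first $d+k$ rows and $A''$ of the last $k$ rows. Let $Z$ be the sum of the rows of $A''$.

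Choose $w\in\mathbb R^d$ with $\rho(w)\le1$ and $\|w\|=\sqrt d$, and append $k$ zeros to obtain $\bar w$. Since $w$ is spread, Lemma 2.2(d) gives
$$[x]_{\bar w}\ge[x]_w+c_1\epsilon d\,\|x\|,\tag{10}$$
with $0<c_1\le1$. By Lemma 5.1, we can choose $t=c\epsilon\le1$ so that $t\,\mathbf Eh(Z)\le c_1\epsilon d$. For every $x\in K$, we then have
$$t\langle Z,x\rangle+\langle A'^\top\bar w,x\rangle-[x]_{\bar w}\le d\,(S(w)-1)_++\big(h(Z)-\mathbf Eh(Z)\big)_+ .$$
The right-hand side has mean at most $C\sqrt d$, by (9) and Lemma 2.1.

Let $\lambda=d^{-1/20}$ and $K_0=K\cap\ker A'$. Apply Theorem 1.3 to $A'$, conditionally on $Z$, with $\Psi=\|\cdot\|^2$ and $\varphi=\lambda t\langle Z,\cdot\rangle$. Evaluating $\mathcal D_\varphi$ at $\lambda\bar w$ gives
$$\lambda t\,\mathbf E\max_{x\in K_0}\langle Z,x\rangle\le\lambda^2d/4+C\lambda\sqrt d+Cd^{9/10}.$$
The set $K_0$ is independent of $A''$. Symmetrization and contraction therefore yield
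$$\mathbf E\max_{x\in K_0}\big([x]_{\mathbf 1_k}-\|A''x\|_1\big)\le2\,\mathbf E\max_{x\in K_0}\langle Z,x\rangle\le C\epsilon^{-1}d^{19/20}.$$
The maximum on the left is nonnegative, and it is at least $ck$ when (1) fails. By Markov's inequality, (1) fails with probability at most $C\epsilon^{-2}d^{-1/20}$.

*Failure.* Now put $k=\lfloor\epsilon d/4\rfloor$ and $\ell=d-1-k$, and let $B$ have $\ell$ independent rows. We claim that, for some $t=c\epsilon\le1$,
$$\mathbf E\max_{x\in K}\big(\langle B^\top w,x\rangle-[x]_w\big)\ge t\|w\|_1\quad\text{for all }w\in\mathbb R^\ell.\tag{11}$$
Normalize $\|w\|=\sqrt d$, so that $\|w\|_1\le d$. If $w$ is not spread, (11) follows from (8) and Lemma 5.1.

If $w$ is spread, append $k$ zeros to obtain $\bar w\in\mathbb R^{d-1}$. Then (10) holds again, and $\rho(\bar w)>1$ by the definition of $d$. When $S(\bar w)>0$, some unit vector $x\in K$ satisfies $\langle B^\top w,x\rangle=S(\bar w)[x]_{\bar w}$. Hence the maximum in (11) is at least $c_1\epsilon d-d(1-S(\bar w))_+$. This bound also holds when $S(\bar w)=0$. Taking expectations and using (9) proves (11).

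Let $v\in\mathbb R^\ell$ be an independent vector of random signs. The rows $(X_i,v_i)$ satisfy (H1) with constant $b+1$. For these rows, the weighted norm of $(x,t)$ is at most $[x]_w+t\|w\|_1$. Apply Theorem 1.3 to them, with the set $\{(x,t)/2:x\in K\}$, with $\varphi=0$, and with $\Psi=\|\cdot\|^2$. By (11), $\mathcal D_0\ge0$, so
$$\mathbf E\min_{x\in K}\|Bx+tv\|^2\le Cd^{9/10}.$$
Let $Q=\{w\in\mathbb R^\ell:\|w\|\le1,\ h(B^\top w)=0\}$. For $w\in Q$ and $x\in K$, we have $\|Bx+tv\|\ge-t\langle v,w\rangle$. Consequently
$$\mathbf E\max_{w\in Q}\langle v,w\rangle\le C\epsilon^{-1}d^{9/20}.\tag{12}$$

Next, apply Lemma 3.2 with $F=h$ and $\tau=1/4$. For unit $w$, (4) and Lemma 5.1 give $W(w')\ge c\sqrt d$. Thus, with probability at least $1-1/\ell$,
$$\|w\|_1\ge c\sqrt d/\ln d\quad\text{for every unit vector }w\in Q.\tag{13}$$

Delete each row of $B$ independently with probability $\epsilon/4$, and let $\chi_i$ indicate the deletion of row $i$. Since $m\le(1-\epsilon)d$, more than $m$ rows remain, except with probability $C/(\epsilon d)$. In that case, take for $A$ the first $m$ remaining rows.

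Suppose that (1) holds. The image of $\mathcal C$ under all the remaining rows is then a convex cone that omits the last coordinate vector. It therefore lies in a closed half-space. So $Q$ contains a unit vector vanishing on all the deleted rows. Under (13), this forces
$$\max_{w\in Q}\sum_i(\epsilon/4-\chi_i)|w_i|\ge c\epsilon\sqrt d/\ln d .$$
This maximum is nonnegative. By symmetrization and contraction, its mean is at most twice the left-hand side of (12). Markov's inequality bounds the probability of (1) by
$$C\epsilon^{-2}d^{-1/20}\ln d+C/(\epsilon d)\le C\epsilon^{-2}d^{-1/21}.\qquad■$$

**Remark 5.1** *Entries uniform on $[-\sqrt3,\sqrt3]$ satisfy (H1) and (H2), by the results cited in Lemma 2.3. Let $u=\mathbf 1_n/\sqrt n$ and $\mathcal C=\{(\lambda u,y)\in\mathbb R^{2n}:\|y\|_1\le a\lambda\}$. Write $A=(A_1,A_2)$ with two blocks of $n$ columns. Then (1) fails exactly when $A_1u/a$ lies in the symmetric convex hull of the columns of $A_2$.*

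*For fixed $m$ and $n\to\infty$, this hull tends to $[-\sqrt3,\sqrt3]^m$, and $A_1u$ tends in law to a standard Gaussian vector. The failure probability thus tends to $\mathbf P(|g_1|\le\sqrt3a)^m$. The number of rows needed is asymptotically geometric, with a mean that is arbitrarily large for large $a$. No sharp transition occurs.*

## 6 Laplace Matrices and Sparse Recovery

**Proof of Theorem 1.2(a).** Let $h_1$ be the support function of $\{x\in\mathcal C:\mathbf E|\langle X,x\rangle|\le1\}$. Then $h_1\le Ch$ and $\omega=\mathbf Eh_1(X)$. If $w\in\mathbb R^d$ and $\|w\|_\infty=1$, then $[x]_w\le d\,\mathbf E|\langle X,x\rangle|$. Monotonicity gives
$$\rho(w)\ge\mathbf Eh_1(A^\top w)/d\ge\omega/d .$$
Hence $d\ge\omega$, and this holds for every distribution.

A sum of $m$ Laplace variables of variance one has the law of $\sqrt{\Gamma_m}\,g_1$, where $\Gamma_m$ is an independent Gamma variable of shape $m$. Lemma 5.1 and Jensen's inequality give $Cd\ge W(\mathbf 1_d)\ge c\sqrt d\,\mathbf Eh(g)$. Since $\delta\le(\mathbf Eh(g))^2+1$, we obtain $d\ge c\delta$.

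For the upper bound, put $\tau=\epsilon/3$. Chernoff's bound reads $\mathbf P(\Gamma_m>t)\le(1+1/\tau)^me^{-t/(1+\tau)}$. So $\sqrt{\Gamma_m}$ is stochastically dominated by
$$\sqrt{1+\tau}\,\Big(\sqrt{\Gamma_1}+\sqrt{m\ln(1+1/\tau)}\Big).$$
By monotonicity in the coefficients of the Gaussian coordinates, and by subadditivity of $h_1$,
$$m\rho(\mathbf 1_m)=\mathbf Eh_1(A^\top\mathbf 1_m)\le\sqrt{1+\tau}\,\Big(\omega+C\sqrt{m\delta\ln(1+1/\tau)}\Big)\le(1+\tau)\omega+\tau m+C_\tau\delta .$$
Thus $\rho(\mathbf 1_m)\le1$ once $(1-\tau)m\ge(1+\tau)\omega+C_\tau\delta$. Rounding $m$ to an integer is harmless because $\delta\ge1/2$. ■

The use of $\Lambda^*$ to describe the convex hull of exponentially many random points goes back to Dyer, Füredi and McDiarmid [5]. Here it arises from the optimization over $w$.

**Proof of Theorem 1.2(b).** Constants may now depend on $s$ and $a$. Put $z=(e_1+\dots+e_s)/(as)$, $\zeta=|\langle X,z\rangle|$, and $I(t)=\mathbf E\Lambda^*(t\zeta)$. Chernoff's bound gives $\Lambda^*(t)\le T(|t|)+\ln2\le C(1+t^2)$. So $I$ is finite and continuous, and $I(1)>0$. We must show that $d\sim\ln N/I(1)$. Fix $0<\epsilon<1$.

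*Upper bound.* Let $m=\lceil(1+\epsilon)\ln N/I(1)\rceil$. Approximate $\Lambda^*$ from below by a maximum of finitely many affine functions. This gives a nonnegative nondecreasing function $\lambda$, with finitely many values, such that
$$\mathbf E\big(\zeta\lambda(\zeta)-\Lambda(\lambda(\zeta))\big)>I(1)/(1+\epsilon).$$
Choose $w\in\mathbb R^m$ with entries among these values and with empirical law tending to that of $\lambda(\zeta)$. Lemma 2.2(b) gives $[z]_w/m\to\mathbf E\,\zeta\lambda(\zeta)$.

The norm $[\cdot]_w$ is invariant under signed permutations of the coordinates of $x$. By averaging, every $x\in\mathcal C$ satisfies
$$\textstyle[x]_w\ge a\big(\sum_{j\le s}x_j\big)[z]_w\ge\big(\sum_{j>s}|x_j|\big)[z]_w .$$
By Lemma 2.2(a), the first $s$ coordinates contribute at most $C\|w\|/\|w\|_1=o(1)$ to $\rho(w)$. Hence
$$\rho(w)\le\frac{\mathbf E\|A^\top w\|_\infty}{[z]_w}+o(1)\le\frac{\ln(2N)+\sum_i\Lambda(w_i)}{[z]_w}+o(1).$$
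The right-hand side has a limit smaller than one, so $d\le m$ for large $N$.

*Lower bound.* Since $z\pm e_j\in\mathcal C$ for $j>s$ and $\xi$ is unbounded, we have $d\ge\omega\to\infty$. Suppose that $d\,I(1+\epsilon)\le(1-\epsilon)\ln N$ along a subsequence. Take $w=w^*\in\mathbb R^d$ with $\|w\|=\sqrt d$ and $\rho(w)\le1$. This vector is spread, so $[z]_w\ge cd$.

Fix a large integer $M$, and split $\{1,\dots,d\}$ into $M^2$ intervals $G$ of nearly equal length. Let $u$ be equal on each $G$ to $\min\{M,\min_Gw\}$. Then $\|w-u\|_1\le3d/M$ for large $d$, and Lemma 2.2(a) gives
$$[z]_u\ge(1-C/\sqrt M)\,[z]_w .$$

Let $\mu_G$ be the average of $\mathbf E(Az)^*$ over $G$. These numbers are bounded for fixed $M$. By Cramér's theorem and Jensen's inequality, a given column of $A$ has average at least $(1+\epsilon)\mu_G$ on every $G$ with probability
$$\exp\Big(-\sum_G|G|\,\Lambda^*\big((1+\epsilon)\mu_G\big)-o(d)\Big)\ge e^{-d\,I(1+\epsilon)-o(d)}\ge N^{-1+\epsilon/2}.$$
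So, with probability tending to one, there are $M$ indices $j>s$ with $(A^\top u)_j\ge(1+\epsilon)[z]_u$.

Let $x$ be $z$ plus the average of the corresponding vectors $e_j$. Then $x\in\mathcal C$ and $[x]_w\le[z]_w+d/\sqrt M$. Also $\mathbf E|\langle A^\top u,z\rangle|\le C\sqrt d$. By monotonicity,
$$\rho(w)\ge\mathbf E\sup\{\langle A^\top u,x\rangle:x\in\mathcal C,\ [x]_w\le1\}\ge(1+\epsilon)(1-C/\sqrt M)-o(1).$$
For large $M$, this contradicts $\rho(w)\le1$. Letting $\epsilon\to0$ completes the proof. ■
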